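# Limits of Optimal Atom Selection for Greedy Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

The Optimal Atom strategy completes a matrix by repeatedly subtracting the best rank-one fit to the observed residual. Its training error is known to converge linearly. We show that, when each atom is a global optimum, this guarantee does not extend to the unobserved entries, even for noiseless incoherent matrices of constant rank. For a rank-two matrix with a spectral gap and one small, nondegenerate missing block, we determine the test error at every iteration. The second iterate is accurate, but the third atom erases the second on the missing block, and no later atom restores it. For a well-conditioned rank-three matrix with one missing entry, the fourth iterate can be arbitrarily wrong. Under uniform sampling at rates between $C\log n/n$ and $n^{-29/30}$, for each fixed $K\ge3$, we construct ill-conditioned incoherent matrices whose $K$-th iterate has arbitrarily large relative error with high probability.

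## 1 Introduction

Low rank matrix completion asks for the unobserved entries of a matrix, so a method is judged by its test error. Nuclear norm minimization has strong guarantees of this kind [Candès and Recht, 2009]. For fixed rank and incoherence, it recovers an $n\times n$ matrix exactly from $O(n\log n)$ random entries, whatever the condition number [Ding and Chen, 2020].

Greedy methods are cheaper. They add one rank-one *atom* per iteration and may then refine the weights [Shalev-Shwartz *et al.*, 2011; Wang *et al.*, 2014]. The usual atom, called T1SVD, is the top singular pair of the zero-filled residual. Shen *et al.* [2015] propose instead the *Optimal Atom* (OA), which is the best rank-one fit to the observed residual. They bound the training error of one step, and prove that the training error of the resulting algorithm, OAMC, converges linearly. They also report small test errors, which they attribute in part to recovery guarantees for alternating minimization.

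Whether OAMC has a recovery guarantee of its own is not settled by earlier work. The recovery bounds of Wang *et al.* [2014] and Khanna *et al.* [2017] assume restricted isometry or restricted strong convexity on all low rank matrices, and one missing entry violates both. Vandchali *et al.* [2025] study sequential rank-one fitting with fully observed responses. In chemometrics, components fitted one at a time to incomplete data are known to contaminate each other [Nelson *et al.*, 1996].

The closest negative results are those of Gillis and Glineur [2011] and Tanner *et al.* [2019]. They exhibit partial matrices with no best low rank fit, so that minimizing sequences diverge. In those examples the troublesome partial matrix is the input.

In this paper we show that OAMC creates such partial matrices by itself, from inputs that are easy to complete. Our contributions are as follows.

- We determine the test error at all iterations for rank-two matrices with a spectral gap and a nondegenerate missing block of small leverage $\delta^2$. Relative to the hidden part of the second singular component, it is $\Theta(\delta^2)$ at iteration two and $1\pm O(\delta^2)$ at every other iteration (Theorem 1).
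- We give rank-three matrices with flat singular vectors, condition number at most 8 and one missing entry, on which the error of the fourth iterate is unbounded (Theorem 2).
- Under uniform sampling with $C\log n/n\le p\le n^{-29/30}$, we show that the relative error at any prescribed iteration $K\ge3$ is unbounded over incoherent matrices of rank $K-1$. These matrices are ill-conditioned. The result also covers two weight refinement variants (Theorem 3).

By contrast, T1SVD with a line search has relative error at most $1+K\sqrt n$ on every $n\times n$ instance. Thus OA can be worse than T1SVD by an arbitrary factor. Our results concern OA as defined, by global minimization. The alternating solver used to approximate it may stop elsewhere.

## 2 Preliminaries

Let $\Omega$ be the set of observed positions of $M$. The operator $\mathcal P_\Omega$ sets all other entries to zero, and $\mathcal H(X)=X-\mathcal P_\Omega(X)$ is the hidden part of $X$. Norms are Euclidean or Frobenius. We write $\mathcal S_1(X)$ for the top singular component of $X$, and $\mathcal S_2(X)=X-\mathcal S_1(X)$. The vector $u_I$ agrees with $u$ on $I$ and vanishes elsewhere, and $\mathbf 1_I$ is the indicator of $I$. The notation $a\asymp b$ means $|a|=\Theta(|b|)$.

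An *atom* is a matrix of rank at most one. It is *optimal for $L$* if it minimizes the training error $\|\mathcal P_\Omega(L-Z)\|$ over atoms $Z$. OAMC starts from $X^{(0)}=0$ and sets

$$X^{(k)}=X^{(k-1)}+Z_k,\qquad Z_k\text{ optimal for }M-X^{(k-1)}.$$

Its residual is $R^{(k)}=\mathcal P_\Omega(M-X^{(k)})$. The variant OA-R1MP then refits $X^{(k)}$ by least squares over $\operatorname{span}(Z_1,\dots,Z_k)$. The variant OA-ER1MP refits over $\operatorname{span}(X^{(k-1)},Z_k)$.

We use three standard facts.

**(F1)** Let $Z=\sigma uv^\top$ be optimal for $L$, with $\sigma>0$ and unit vectors $u,v$. Put $R=\mathcal P_\Omega(L-Z)$ and $Y=\mathcal H(L-Z)$. Every atom $Z'$ satisfies

$$\|L-Y-Z'\|\ge\|\mathcal P_\Omega(L-Z')\|\ge\|R\|=\|L-Y-Z\|.$$

So $Z$ is a best rank-one approximation of $L-Y$; compare [Srebro and Jaakkola, 2003]. In particular $Rv=0$ and $R^\top u=0$. Hence each observed row or column of $Z$ is an orthogonal projection of the corresponding one of $L$.

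**(F2)** Suppose the hidden set is a block $I\times J$, and call $I^c\times J^c$ the *inner block*. Every atom satisfies

$$\|Z_{I,J}\|\,\|Z_{I^c,J^c}\|=\|Z_{I,J^c}\|\,\|Z_{I^c,J}\|.\tag{1}$$

If some atom has training error below $\|L_{I^c,J^c}\|$, then the inner blocks of a minimizing sequence stay away from zero. By (1) the sequence is bounded. Thus optimal atoms exist, and their inner blocks are nonzero.

**(F3)** [Wedin, 1972]. Let $(u,v)$ and $(u',v')$ be top singular vectors of $N$ and $N'$, and let $g=\sigma_1(N')-\sigma_2(N)>0$. Then $\sin\angle(u,u')$ and $\sin\angle(v,v')$ are at most

$$\max\{\|(N-N')v'\|,\ \|(N-N')^\top u'\|\}/g.$$

## 3 Methodology

We first reduce the rank-two problem with a missing block to a recursion on five numbers. We then describe the instances with unbounded error.

### 3.1 A Normal Form for the Residual

Let the hidden set be $I\times J$. Fix two-dimensional spaces $F$ and $F'$ of vectors supported on $I^c$ and $J^c$. Call $L$ *adapted* if it has rank at most two, its columns restricted to $I^c$ lie in $F$, and its rows restricted to $J^c$ lie in $F'$.

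Let $Z=\sigma uv^\top$ be optimal for an adapted $L$, with nonzero inner block, and define $R,Y$ as in (F1). Since $\sigma u=(L-Y)v$ and $\sigma v=(L-Y)^\top u$, we can write

$$u=u_I+cf_1,\qquad v=v_J+c'f_1',\qquad c,c'>0,$$

where $f_1,f_2$ and $f_1',f_2'$ are orthonormal bases of $F$ and $F'$.

The equation $Rv=0$ makes the rows of $R$ in $I$ orthogonal to $f_1'$. They therefore form a matrix $\beta ef_2'^\top$, where $e$ is a unit vector supported on $I$. Likewise the columns in $J$ form $\gamma f_2e'^\top$. Then $f_1^\top Rv=0$ gives $f_1^\top Rf_1'=0$. In the bases $(e,f_1,f_2)$ and $(e',f_1',f_2')$ we obtain

$$R=\begin{pmatrix}0&0&\beta\\0&0&\tilde\beta\\ \gamma&\tilde\gamma&\kappa\end{pmatrix}.\tag{2}$$

Only the top left coordinate is hidden. With $s=\langle u,e\rangle$ and $s'=\langle v,e'\rangle$, the equations $u^\top Rf_2'=0$ and $f_2^\top Rv=0$ read

$$\tilde\beta=-s\beta/c,\qquad\tilde\gamma=-s'\gamma/c'.\tag{3}$$

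The rank of $L$ gives one more relation. In the coordinates $(I,f_1,f_2)$ and $(J,f_1',f_2')$,

$$L=R+Z+Y=\begin{pmatrix}\sigma u_Iv_J^\top+Y&\sigma c'u_I&\beta e\\ \sigma cv_J^\top&\sigma cc'&\tilde\beta\\ \gamma e'^\top&\tilde\gamma&\kappa\end{pmatrix}.$$

The Schur complement of the central entry has rank at most one. Its $2\times2$ minors vanish, which by (3) gives

$$\Big(\kappa-\frac{\tilde\beta\tilde\gamma}{\sigma cc'}\Big)Y=\beta\gamma\Big(e+\frac{s\,u_I}{c^2}\Big)\Big(e'+\frac{s'v_J}{c'^2}\Big)^{\!\top}.\tag{4}$$

A matrix of the form (2) is itself adapted, so the construction can be repeated. We call such a matrix *regular* if all five parameters are nonzero, and we then set

$$\zeta(R)=\frac{\beta\gamma}{\kappa},\qquad\rho(R)=\frac{(\tilde\beta^2+\tilde\gamma^2)^{1/2}}{\min(|\beta|,|\gamma|)}.$$

### 3.2 Instances with Unbounded Error

**One missing entry.** Let $4\mid n$. Choose orthonormal vectors $\phi_1,\phi_2,\phi_3\in\{\pm n^{-1/2}\}^n$ with positive first coordinates, and define

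$$M_\theta=2\phi_1\phi_1^\top+\phi_2\phi_2^\top-\theta\phi_3\phi_3^\top,\qquad \tfrac14\le\theta\le\tfrac12.\tag{5}$$

We will tune $\theta$ so that the inner block of the fourth atom nearly vanishes. By (1), its hidden entry is then huge.

**Uniform sampling.** Fix $K\ge3$. Split $\{1,\dots,n\}$ as evenly as possible into $K-1$ sets $P_1,\dots,P_{K-3},A,B$. Choose $S\subset A$ with $|S|=\lceil n^{3/4}\rceil$. For a large absolute constant $a$ and a small $t>0$, define

$$M_t=\sum_{l=1}^{K-3}n^{a(K-2-l)}\mathbf 1_{P_l}\mathbf 1_{P_l}^\top+\mathbf 1_A\mathbf 1_A^\top+t(\mathbf 1_B+t\mathbf 1_S)(\mathbf 1_B+t\mathbf 1_S)^\top.\tag{6}$$

For $K=3$ only the last two terms are present.

View $\Omega$ as a bipartite graph on rows and columns. The overlap on $S$ will leave a residual whose leading term is supported on an induced forest. OA interpolates this term. As usual in rank-one completion [Király *et al.*, 2015], hidden entries are then alternating products along paths. We will find a path with small entries in the denominator.

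## 4 Analysis

We use the incoherence condition of Shen *et al.* [2015].

**Definition 1.** An $n\times n$ matrix of rank $r$ with compact SVD $U\Phi V^\top$ is *$\mu$-incoherent* if all rows of $U$ and $V$ have norm at most $\mu\sqrt{r/n}$.

The hidden set is a block $I\times J$ until the end of Theorem 2. The first lemma describes one step from a regular residual.

**Lemma 1.** *Let $R$ be regular. Optimal atoms for $R$ exist, and each of them, $Z$, has the following properties.*

1. *$\mathcal H(Z)=x\,ee'^\top$ with $0<x/\zeta(R)<1$.*
2. *If $\rho(R)\le1/2$, then $x/\zeta(R)\ge1-3\rho(R)^2$.*
3. *$R^+=\mathcal P_\Omega(R-Z)$ is regular, with the same $e,e'$. With $s,c,s',c'$ taken from $Z$,*

$$\zeta(R^+)=-x\,\frac{c^2c'^2}{1-s^2s'^2}.\tag{7}$$

*Proof.* The atom $(\beta e+\kappa f_2)(\gamma e'+\kappa f_2')^\top/\kappa$ has training error $\eta=(\tilde\beta^2+\tilde\gamma^2)^{1/2}$. This is below the norm of the inner block, so (F2) applies.

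Let $Z=\sigma uv^\top$ be optimal. By (F1), $u_I$ and $v_J$ are multiples of $e$ and $e'$. So $u,v$ have coordinates $(u_0,u_1,u_2)$ and $(v_0,v_1,v_2)$ in the bases of (2). Here $s=u_0$, $c^2=1-s^2$, and similarly for $s',c'$. The equations $R^+v=0$ and $u^\top R^+=0$ include

$$\sigma u_0c'^2=\beta v_2,\quad\sigma u_1=\tilde\beta v_2,\quad\sigma v_0c^2=\gamma u_2,\quad\sigma v_1=\tilde\gamma u_2.\tag{8}$$

If $v_2=0$, then $u_0=u_1=0$, and the equation $\sigma v_2=\beta u_0+\tilde\beta u_1+\kappa u_2$ forces $u=0$. Hence $v_2\ne0$, and likewise $u_2\neq0$. By (8), all six coordinates are nonzero.

The five nonzero positions of (2) form a tree. We may therefore change signs of basis vectors to make all five entries positive, which preserves $x/\zeta(R)$. If $u_2v_2<0$, replacing the coordinates of $Z$ by their absolute values would strictly reduce the error. So we may take $u_2,v_2>0$, and then all six coordinates are positive.

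The central zero in the normal form of $R^+$ says that

$$\sigma c^2c'^2=\kappa u_2v_2+\tilde\beta u_1v_2+\tilde\gamma u_2v_1.$$

By (8), $x=\sigma u_0v_0=\beta\gamma u_2v_2/(\sigma c^2c'^2)$. Therefore

$$\beta\gamma=x\Big(\kappa+\tilde\beta\frac{u_1}{u_2}+\tilde\gamma\frac{v_1}{v_2}\Big),\tag{9}$$

which proves part 1.

The observed coordinates $Z_{02}$ and $Z_{20}$ are within $\eta$ of $\beta$ and $\gamma$. If $\rho(R)\le1/2$, then (8) gives

$$xu_1/u_2=\tilde\beta v_0^2Z_{02}/Z_{20}\le3\tilde\beta\beta/\gamma,$$

and symmetrically $xv_1/v_2\le3\tilde\gamma\gamma/\beta$. Substituting in (9) proves part 2.

For part 3, apply Section 3.1 to $L=R$, with $Y=-xee'^\top$, $u_I=se$ and $v_J=s'e'$. Marking the new parameters by $+$, equations (3) and (4) give

$$-x\,c^2c'^2\kappa^+=\beta^+\gamma^+(1-s^2s'^2).$$

It remains to exclude that both sides vanish. If $\kappa^+=\beta^+=0$, then $\tilde\beta^+=0$, so $R^+$, $Z$ and $Y$ all annihilate the new vector $f_2'$. Then $R$ does too. This is impossible, because the inner block of (2) has determinant $-\tilde\beta\tilde\gamma\ne0$. The case $\kappa^+=\gamma^+=0$ is symmetric. Finally, $\tilde\beta^+,\tilde\gamma^+\neq0$ by (3). □

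The fraction in (7) is at most $c'^2\le1$. Hence, from a regular residual onward, the hidden contributions of the atoms alternate in sign and decrease in size. The next lemma handles the initial steps.

**Lemma 2.** *Fix $\lambda\in(0,1)$ and let $\delta$ be small in terms of $\lambda$. Let $\sigma_1=\sigma_1(L)>0$ and $\sigma_2(L)\le(1-\lambda)\sigma_1$. Suppose that $\|L_{I,:}\|,\|L_{:,J}\|\le4\delta\sigma_1$ and $\|\mathcal H(L)\|\le4\delta^2\sigma_1$. Then $L$ has a unique optimal atom $Z$, and its inner block is nonzero. With $Y=\mathcal H(L-Z)$ and constants depending only on $\lambda$,*

$$Y=O(\delta^2\sigma_1),\quad Z=\mathcal S_1(L)+O(\delta\|Y\|),\quad Y=\mathcal H(\mathcal S_2(L))+O(\delta^2\|Y\|).$$

*Proof.* The squared training error of $\mathcal S_1(L)$ is at most $\|L\|^2-\sigma_1^2<\|L_{I^c,J^c}\|^2$, so (F2) applies. By (F1), an optimal $Z$ satisfies

$$\|\mathcal P_\Omega Z\|^2=\|\mathcal P_\Omega L\|^2-\|R\|^2\ge\sigma_1^2-\|\mathcal H(L)\|^2,$$

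and its two off-diagonal blocks have norm at most $4\delta\sigma_1$. Its inner block thus has norm at least $\sigma_1/2$. By (1), $\|Y\|\le36\delta^2\sigma_1$.

Take any $Y,Y'$ supported on $I\times J$ with norms at most $36\delta^2\sigma_1$, and put $\Delta=\|Y-Y'\|$. The top singular vectors of $L-Y$ and $L-Y'$ have norm $O(\delta)$ on $I$ and $J$. By (F3), they differ by $O(\delta\Delta/\sigma_1)$ after a common choice of sign. By the variational formula, the top singular values differ by $O(\delta^2\Delta)$. Hence

$$\mathcal S_1(L-Y)-\mathcal S_1(L-Y')=O(\delta\Delta),$$

and the hidden part of this difference is $O(\delta^2\Delta)$.

Every optimal atom satisfies $Y=\mathcal H(L-\mathcal S_1(L-Y))$ by (F1). The last estimate shows that this equation has at most one solution in the ball. Taking $Y'=0$ gives the remaining claims. □

**Theorem 1.** *For every $\lambda\in(0,1)$ there is $\delta_0>0$ with the following property. Let $M$ have the SVD $\sigma_1\phi_1\psi_1^\top+\sigma_2\phi_2\psi_2^\top$, with $0<\sigma_2\le(1-\lambda)\sigma_1$, and let the hidden set be $I\times J$. Suppose that for some $0<\delta\le\delta_0$,*

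$$\|(\phi_l)_I\|,\ \|(\psi_l)_J\|\le\delta\quad(l=1,2),\qquad|\langle(\phi_1)_I,\phi_2\rangle|,\ |\langle(\psi_1)_J,\psi_2\rangle|\ge\lambda\delta^2.$$

*Put $h=\|\mathcal H(\mathcal S_2(M))\|$. Then all iterates of OAMC exist. However ties are broken,*

$$\|\mathcal H(M-X^{(2)})\|\asymp\delta^2h,$$

$$\mathcal H(X^{(k)})=\mathcal H(\mathcal S_1(M))+O(\delta^2h)\quad\text{for }k=1\text{ and every }k\ge3.$$

*The constants depend only on $\lambda$.*

*Proof.* **First atom.** The hypotheses imply $\|(\phi_2)_I\|,\|(\psi_2)_J\|\ge\lambda\delta$, so $h\asymp\sigma_2\delta^2$. Lemma 2 gives

$$Y=\mathcal H(M-Z_1)=\mathcal H(\mathcal S_2(M))+O(\delta^2h),\qquad R^{(1)}=\mathcal S_2(M)+O(\sigma_2\delta^2).$$

This proves the claim for $k=1$.

The matrix $M$ is adapted, so $R^{(1)}$ has the form (2). Comparing the rows in $I$ gives $\beta\asymp\sigma_2\delta$ and $e=\pm(\phi_2)_I/\|(\phi_2)_I\|+O(\delta)$. The left vector of $Z_1$ is $\pm\phi_1+O(\delta^3)$, so $s\asymp\delta$. The same holds for columns. Using (3) and $\|R^{(1)}\|\asymp\sigma_2$, we get

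$$\kappa\asymp\sigma_2,\qquad\beta,\gamma\asymp\sigma_2\delta,\qquad\tilde\beta,\tilde\gamma\asymp\sigma_2\delta^2.\tag{10}$$

Thus $R^{(1)}$ is regular and $\rho(R^{(1)})=O(\delta)$. Put $\zeta=\zeta(R^{(1)})\asymp h$. The scalar on the left of (4) is $\kappa(1+O(\delta^4))$, so

$$Y=\zeta ee'^\top+O(\delta^2h),\qquad\frac{e^\top Ye'}{\zeta}=1+\frac{s^2}{c^2}+\frac{s'^2}{c'^2}+O(\delta^4).\tag{11}$$

By Lemma 1, all later atoms exist and $\mathcal H(Z_k)=x_kee'^\top$ for $k\geq2$.

**Second atom.** Lemma 1 gives $1-O(\delta^2)\le x_2/\zeta<1$. The first equation in (11) now bounds $\|Y-x_2ee'^\top\|$ from above by $O(\delta^2h)$. The second bounds it from below by a constant times $\delta^2h$. This proves the claim for $k=2$.

On $\Omega$, the atom $Z_2$ is within $O(\sigma_2\delta^2)$ of $R^{(1)}$. By (10), its coordinates therefore satisfy $u_0,u_1,v_0,v_1=O(\delta)$, and its norm is $\sigma\asymp\sigma_2$. The first row of $R^{(2)}$ is the part of $(0,\beta)$ orthogonal to $(v_1,v_2)$. So (8) gives

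$$|\beta^+|=\frac{|\beta v_1|}{c'}=\frac{|\beta\tilde\gamma u_2|}{\sigma c'}\asymp\sigma_2\delta^3,$$

and similarly $\gamma^+\asymp\sigma_2\delta^3$. Equations (3) and (7) yield

$$\rho(R^{(2)})=O(\delta),\qquad\zeta(R^{(2)})=-x_2(1+O(\delta^2)).$$

**Third atom.** Lemma 1 now gives $x_3=-x_2(1+O(\delta^2))$. For the parameters of $Z_3$, (F1) gives $\sigma|s|c'\le|\beta^+|$, while $|x_3|=\sigma|ss'|\le\sigma|s|$. Hence $c'\le|\beta^+/x_3|=O(\delta)$. By (7) and part 1 of Lemma 1, $x_4=O(\delta^2h)$.

**Later atoms.** The numbers $x_4,x_5,\dots$ alternate in sign and decrease in size. So for every $k\ge3$,

$$|x_2+\dots+x_k|\le|x_2+x_3|+|x_4|=O(\delta^2h).$$

Thus $\mathcal H(X^{(k)})=\mathcal H(Z_1)+O(\delta^2h)$. □

For example, let $M=2yy^\top+zz^\top$ with orthogonal $y,z\in\{\pm1\}^n$, and hide any one entry. The theorem applies with $\lambda=1/2$ and $\delta^2=1/n$. The prediction error is $\Theta(1/n)$ after two iterations. It is $1+O(1/n)$ at every later iteration, although the training error tends to zero.

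At rank three the error need not stay bounded.

**Theorem 2.** *Let $n$ be a sufficiently large multiple of 4, and hide only the entry $(1,1)$. For every $\Lambda$ there is $\theta\in[1/4,1/2]$ such that the first four optimal atoms for the matrix (5) exist and, however they are chosen, $|(M_\theta-X^{(4)})_{11}|>\Lambda$.*

*Proof.* Let $\delta=n^{-1/2}$, let $e$ be the first coordinate vector, and put $E_l=M_\theta-X^{(l)}$. Apply Lemma 2 three times. The first three atoms are unique and bounded, hence symmetric and continuous in $\theta$. They have the form $Z_l=\lambda_lw_lw_l^\top$, with unit vectors $w_l=\phi_l+O(\delta^3)$ and $(\lambda_1,\lambda_2,\lambda_3)=(2,1,-\theta)+O(\delta^3)$. By (F1), each $w_l$ lies in $V=\operatorname{span}(e,\phi_1,\phi_2,\phi_3)$.

The hidden errors $z_l=e^\top E_le$ satisfy

$$(z_1,z_2,z_3)=\delta^2(1-\theta,\,-\theta,\,0)+O(\delta^4).$$

By (F1), $E_mw_m=z_m\langle w_m,e\rangle e$. Therefore

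$$E_3w_m=z_m\langle w_m,e\rangle e-\sum_{j=m+1}^3\lambda_j\langle w_j,w_m\rangle w_j.$$

Distinct $w_j$ have inner product $O(\delta^3)$. So for $l\le m$,

$$e^\top E_3w_m=z_m\delta+O(\delta^4),\qquad w_l^\top E_3w_m=z_m\delta^2+O(\delta^6).$$

The vectors $g_l=w_l-\langle w_l,e\rangle e$ form a basis of $V\cap e^\perp$, with Gram matrix within $O(\delta^2)$ of the identity. For $l\le m$, the preceding estimates give

$$e^\top E_3g_m=z_m\delta+O(\delta^4),\qquad g_l^\top E_3g_m=-z_l\delta^2+O(\delta^5).$$

Write $R^{(3)}=eb^\top+be^\top+G$, where $b\perp e$ and $G$ is the inner block. We have shown that $\|b\|\asymp\delta^3$, $\|G\|=O(\delta^4)$, and

$$b^\top Gb=-\delta^{10}\big[(1-\theta)^3-2\theta(1-\theta)^2-\theta^3+O(\delta)\big].$$

The cubic equals $1/8$ at $\theta=1/4$ and $-1/4$ at $\theta=1/2$. So $b^\top Gb$ has a first zero $\theta^*\in(1/4,1/2)$.

The atom $(e+\varepsilon b)(e+\varepsilon b)^\top/\varepsilon$ has training error $\|G-\varepsilon bb^\top\|$. For $\theta<\theta^*$, a suitable $\varepsilon$ makes this less than $\|G\|$, so a fourth optimal atom exists by (F2). At $\theta^*$, letting $\varepsilon\to0$ shows that the infimum is at most $\|G\|$.

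We claim that at $\theta^*$ every atom has error greater than $\|G\|$. If its inner block is zero, then by (1) it misses $eb^\top$ or $be^\top$ entirely, and the claim follows. Otherwise its inner block is $\alpha yy'^\top$, with $\alpha>0$ and unit vectors $y,y'$. Its observed first column and row are then multiples of $y$ and $y'$. Put $\omega=\sin\angle(y,b)+\sin\angle(y',b)$. Since $b^\top Gb=0$, we have $|y^\top Gy'|\le\omega\|G\|$. The squared error thus exceeds $\|G\|^2$ by at least

$$\tfrac12\|b\|^2\omega^2-2\alpha\omega\|G\|+\alpha^2.$$

This is positive because $2\|G\|^2<\|b\|^2$.

So no optimal atom exists at $\theta^*$. As $\theta\uparrow\theta^*$, a bounded subsequence of fourth atoms would have a limit point that is optimal at $\theta^*$. Hence $\|Z_4\|\to\infty$, uniformly over the choice of $Z_4$. Its observed part is bounded, so its hidden entry diverges. □

We now turn to uniform sampling, where each entry is observed independently with probability $p$. From here on, $O^*(x)$ denotes a quantity of norm at most $n^{C}x$, where $C$ depends at most on $K$.

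**Lemma 3.** *Let $Z_0=\mathbf 1_P\mathbf 1_P^\top$. Suppose that the bipartite graph $\Omega\cap(P\times P)$ is connected, and that every row and column has an observed entry indexed by $P$. Let $\Pi N$ be the least squares fit to $N$ on $\Omega$ by a matrix $y\mathbf 1_P^\top+\mathbf 1_Pz^\top$. There is an absolute constant $C_0$ such that, if $\|N\|\le n^{-C_0}$, optimal atoms for $Z_0+N$ exist and each equals*

$$Z_0+\Pi N+O^*(\|N\|\,\|\Pi N\|).$$

*Proof.* An atom that fits at least as well as $Z_0$ is within $2\|N\|$ of it on $\Omega$. Fix $i_0\in P$ and write the atom as $(\mathbf 1_P+y)(\mathbf 1_P+z)^\top$ with $y_{i_0}=0$. Propagate its values along a spanning tree of $\Omega\cap(P\times P)$, and then along one edge to each remaining row and column. This gives $w:=\|y\|+\|z\|=O^*(\|N\|)$. Existence follows by compactness.

Let $D=y\mathbf 1_P^\top+\mathbf 1_Pz^\top$. The same propagation, done additively, shows that

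$$\|y\|+\|z\|=O^*(\|\mathcal P_\Omega D\|)\quad\text{whenever }y_{i_0}=0.\tag{12}$$

In particular $\Pi$ is well defined and has norm $O^*(1)$.

For an optimal atom, (F1) says that $N-D-yz^\top$ is orthogonal on $\Omega$ to every matrix $y'(\mathbf 1_P+z)^\top+(\mathbf 1_P+y)z'^\top$. So its inner product on $\Omega$ with $y'\mathbf 1_P^\top+\mathbf 1_Pz'^\top$ is at most $\|N\|w(\|y'\|+\|z'\|)$ in absolute value. By (12), $D=\Pi N+O^*(\|N\|w)$. Applying (12) again gives $w=O^*(\|\Pi N\|)+O^*(\|N\|)w$. For large $C_0$ this yields $w=O^*(\|\Pi N\|)$, and the claim follows. □

For the instance (6), define the following averages.

- For $j\in B$, let $h_j$ be the fraction of the observed entries of column $j$ in rows $A$ that lie in rows $S$.
- For $i\in A$, let $g_i$ be the mean of $h_j$ over the observed entries $(i,j)$ with $j\in B$.

Extend both vectors by zero. Define $h',g'$ in the same way with rows and columns exchanged, and put

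$$W=g\mathbf 1_B^\top-\mathbf 1_Ah^\top+\mathbf 1_Bg'^\top-h'\mathbf 1_A^\top.\tag{13}$$

The matrix $W$ is supported on $(A\times B)\cup(B\times A)$.

**Lemma 4.** *Let $C\log n/n\le p\le n^{-29/30}$, with $C$ large in terms of $K$. With probability $1-o(1)$, the following hold.*

1. *Each of $P_1,\dots,P_{K-3},A,B$ satisfies the hypotheses of Lemma 3.*
2. *The infimum of $\|\mathcal P_\Omega(W-Z)\|$ over atoms $Z$ is zero.*
3. *There are observed positions $(i_l,j_l)$, $0\le l\le3$, at which $W\ge n^{-2}$, such that the three positions $(i_{l+1},j_l)$ are observed and $W$ vanishes at them.*

*Proof.* Put $d=np$ and $d_0=d/(2K)$. By Chernoff's bound, with probability $1-o(1)$ every vertex has degree at most $2d$ and at least $d_0$ neighbors in each part. The standard connectivity threshold for random bipartite graphs then gives part 1.

Let $V$ be the set of vertices within distance three of the rows and columns indexed by $S$. Explore $V$ by breadth-first search, testing only pairs that lead to an undiscovered vertex. This produces $2|S|$ trees, each with at most $16d^3$ vertices on the degree event. Given the search, untested pairs are still independent.

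Contract the trees, keeping loops and parallel edges. When the trees have the stated size, the expected number of cycles is at most

$$\sum_{\ell\ge1}\big(2|S|(16d^3)^2p\big)^\ell=O(d^7n^{-1/4})=o(1).$$

So $V$ induces a forest with probability $1-o(1)$.

Every nonzero entry of $\mathcal P_\Omega W$ has both ends in $V$. Any nonzero values on the edges of a forest can be written as products $u_iv_j$. Replace the zero values of $W$ on this forest by $\varepsilon$, interpolate, and set $u,v$ to zero outside $V$. Letting $\varepsilon\to0$ proves part 2.

Let $U$ and $U'$ be the supports of $g$ and $h$, so that $S\subset U$. They span at most $|U|+|U'|$ edges, because they lie in the forest. They span at least $d_0|U'|$ edges, because every neighbor of $U'$ in $A$ belongs to $U$. Hence $|U'|\le|U|$. At least $(d_0-2)|S|$ observed positions in $A\times B$ therefore have $g_i>0=h_j$, and there $W_{ij}=g_i\ge n^{-2}$. As degrees are at most $2d$, these positions contain a matching of size $|S|/(10K)$. The same holds in $B\times A$.

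The existence of these matchings depends only on the observations in $A\times B$ and $B\times A$. Condition on those observations. Split the first matching into groups $\Gamma_0,\Gamma_2$ and the second into groups $\Gamma_1,\Gamma_3$, each of size $q\asymp n^{3/4}$.

Call all of $\Gamma_0$ reached. Call $(i,j)\in\Gamma_{l+1}$ reached if $(i,j')$ is observed for some reached $(i',j')\in\Gamma_l$. These linking positions lie in $A\times A$ or $B\times B$, where $W=0$ and the observations are still independent.

If $r$ members of $\Gamma_l$ are reached, the number reached in $\Gamma_{l+1}$ is binomial with mean at least $qpr/2$, since $pq\le1$. Moreover $q^4p^3\asymp d^3\to\infty$. Three applications of Chebyshev's inequality show that $\Gamma_3$ has a reached member with probability $1-o(1)$. This proves part 3. □

**Theorem 3.** *Fix $K\ge3$. There is $C=C(K)$ such that the following holds for large $n$, for $C\log n/n\le p\le n^{-29/30}$ and $0<t\le n^{-C}$. The matrix $M=M_t$ in (6) has rank $K-1$ and is 2-incoherent. With probability $1-o(1)$, each of OAMC, OA-R1MP and OA-ER1MP satisfies*

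$$\frac{\|M-X^{(K-1)}\|}{\|M\|}\le n^Ct^2,\qquad\frac{\|M-X^{(K)}\|}{\|M\|}\ge\frac{1}{n^Ct}.$$

*The first $K-1$ optimal atoms exist. The last atom may be optimal, or any atom whose training error is within $t^3$ of the infimum. Both bounds survive adding to $M$ any matrix with entries of size at most $t^3$.*

*Proof.* The column space of $M_t$ has the orthogonal basis consisting of the $\mathbf 1_{P_l}$, $\mathbf 1_A$ and $\mathbf 1_B+t(\mathbf 1_S-\frac{|S|}{|A|}\mathbf 1_A)$. After normalization, every squared row norm is $(K-1+o(1))/n$. This proves incoherence.

Assume the event of Lemma 4, and consider OAMC first. For $l\le K-3$, apply Lemma 3 after dividing by the weight of $P_l$ in (6). The choice $a=C_0+2$ suffices. The later terms of (6) vanish on the rows and columns of $P_l$. So the $l$-th atom is the $l$-th term of (6), up to $O^*(t^3)$.

Next take $P=A$. The perturbation is

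$$N=t\mathbf 1_B\mathbf 1_B^\top+t^2(\mathbf 1_S\mathbf 1_B^\top+\mathbf 1_B\mathbf 1_S^\top)+O^*(t^3).$$

For a row or column outside $P$, the fit $\Pi$ simply averages its observed entries indexed by $P$. Lemma 3 gives

$$Z_{K-2}=\mathbf 1_A\mathbf 1_A^\top+t^2(\mathbf 1_Ah^\top+h'\mathbf 1_A^\top)+O^*(t^3).$$

Divide the remaining matrix by $t$ and take $P=B$. Lemma 3 gives

$$Z_{K-1}=t\mathbf 1_B\mathbf 1_B^\top+t^2\big((\mathbf 1_S-g)\mathbf 1_B^\top+\mathbf 1_B(\mathbf 1_S-g')^\top\big)+O^*(t^3).$$

By (13),

$$M-X^{(K-1)}=t^2W+O^*(t^3),\tag{14}$$

which proves the first bound.

By (14) and part 2 of Lemma 4, the infimum at iteration $K$ is $O^*(t^3)$. Hence the last atom $Z$ satisfies

$$\mathcal P_\Omega Z=t^2\mathcal P_\Omega W+O^*(t^3).\tag{15}$$

Since $Z$ has rank one, the positions in part 3 of Lemma 4 satisfy

$$Z_{i_0j_3}\prod_{l=0}^{2}Z_{i_{l+1}j_l}=\prod_{l=0}^{3}Z_{i_lj_l}.$$

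By (15), the right side is at least $(t^2n^{-2}/2)^4$, while the product of the three linking entries is $O^*(t^9)$. So $|Z_{i_0j_3}|\ge n^{-C'}/t$ for some $C'=C'(K)$. Both $M$ and $X^{(K-1)}$ are $O^*(1)$, which gives the second bound.

For the two variants, refinement adds the projection of the current residual onto a subspace of the span of the atoms. After rescaling, the first $K-1$ atoms are within $O^*(t)$ of distinct diagonal blocks. By (15), the last atom divided by $t^2$ is within $O^*(t)$ of $W$ on $\Omega$. These patterns have disjoint supports and observed norms at least $n^{-2}$. So the Gram matrix of the rescaled atoms on $\Omega$ has an inverse of norm $O^*(1)$.

At each iteration, the residual has inner product $O^*(t^3)$ with every rescaled atom selected so far. Up to iteration $K-2$ this follows from optimality for the newest atom, and from the formulas above for the earlier ones. At iteration $K-1$ it follows from (14). At iteration $K$ the residual itself is $O^*(t^3)$.

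By induction, refinement changes each rescaled coefficient by $O^*(t^3)$. This preserves (14) and multiplies the last atom by $1+O^*(t)$, so both bounds remain valid. Every estimate also allows an initial perturbation of size $O^*(t^3)$. □

Knowing the rank does not help. Add $t^3ww^\top$ to $M_t$, where $w\in\{0,\pm1\}^n$ has at most $K$ zeros and is orthogonal to the indicators of $S$ and of all the parts. The resulting matrix is 2-incoherent, has rank exactly $K$, and obeys the same bounds.

Unbounded error cannot occur with the simpler selection rule.

**Proposition 1.** *For every $n\times n$ matrix $M$ and every $\Omega$, $K$ iterations of T1SVD with exact line search and no refinement give $\|M-X^{(K)}\|\le(1+K\sqrt n)\|M\|$.*

*Proof.* Let $(u,v)$ be the top singular pair of a nonzero residual $R$. The step has norm $\sigma_1(R)/\|\mathcal P_\Omega(uv^\top)\|^2$. By the Cauchy–Schwarz inequality, $\sigma_1(R)\le\|R\|\,\|\mathcal P_\Omega(uv^\top)\|$. So the step has norm at most $\|R\|^2/\sigma_1(R)\le\sqrt n\|R\|\le\sqrt n\|M\|$. □

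## 5 Conclusion

The training error guarantees for the Optimal Atom strategy cannot be turned into test error guarantees under low rank and incoherence alone. For the rank-two problems of Theorem 1, the best test error occurs at the second iteration and is never approached again. With one missing entry at rank three, and under sparse uniform sampling at rank two, a single further atom can make the error arbitrarily large.

Theorems 2 and 3 each concern one prescribed iteration, and we have not shown that later iterations fail to repair the error. Theorem 3 uses a condition number of at least order $1/t$, and it does not cover refitting the full core matrix as in OA-GECO. It remains open whether optimal atoms can also fail on well-conditioned matrices under sparse uniform sampling.
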